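# An approximation scheme for strip packing of convex pieces with fixed shapes and arbitrary dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\varepsilon>0$ and a finite set of convex shapes. We show that any list of pieces obtained by scaling these shapes independently along the two axes can be packed by translations, in linear time, into a strip of width 1 and height at most $(1+\varepsilon)\mathrm{OPT}+h$, where $h$ is the height of the tallest piece. The pieces may be arbitrarily small, flat or narrow. We also give two polynomial time schemes in which the number of shapes is unrestricted. For convex polygons that fill a fixed fraction of their bounding boxes and have vertex abscissae in $\frac1W\mathbb Z$, the additive term is $h$ times a polynomial in $\log W$. For $n$ arbitrary convex polygons it is $h$ times a polynomial in $\log n$, provided that the strip is widened to $1+\varepsilon$.

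*Keywords:* Strip packing; Convex pieces; Approximation algorithms

## 1. Introduction

Let $L$ be a list of $n$ *pieces*, that is, compact convex sets in the plane with non-empty interior and width at most 1. We wish to translate them into a vertical strip of width 1, with disjoint interiors, using as little height as possible. We write $\mathrm{OPT}(L)$ for the least height, $S(L)$ for the total area of the pieces, and $h$ for the height of the tallest piece. The problem arises when parts are cut from a roll whose grain or pattern forbids rotations.

For axis-parallel rectangles with both dimensions bounded below by a constant and with bounded heights, Fernandez de la Vega and Zissimopoulos [7] obtained height $(1+\varepsilon)\mathrm{OPT}(L)$ plus a constant, in linear time. Kenyon and Rémila [12] removed the lower bounds, with a fully polynomial scheme. Jansen and Solis-Oba [11] reduced the additive term to $h$, and Jansen and Rau [10] achieved this in linear time. The coefficient of $h$ cannot be lowered unless P = NP, because deciding whether rectangles of height 1 need height 2 or at least 3 contains the partition problem.

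We show that this guarantee and this running time do not depend on the pieces being rectangles. The *shape* of a piece is the set obtained by scaling the two axes so that its bounding box becomes the unit square. A piece is specified by its shape, its width and its height. Rectangles have a single shape, and so do ellipses with axis-parallel axes. Right triangles with axis-parallel legs have four.

**Theorem 1.** *Let $\varepsilon>0$ and let $\mathcal F$ be a finite set of convex shapes. There is an algorithm which packs any list $L$ of $n$ pieces with shapes in $\mathcal F$ into a strip of width 1 and height at most*
$$(1+\varepsilon)\,\mathrm{OPT}(L)+h .$$
*Its running time is at most $Cn$, where $C$ depends only on $\varepsilon$ and $\mathcal F$.*

In this time bound, arithmetic operations, comparisons, $\lfloor x\rfloor$ and $\lfloor\log x\rfloor$ have unit cost. All logarithms are binary.

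The method also applies to convex polygons of unrestricted shapes, given by rational vertices, at the price of a larger additive term. Call a piece *$\delta$-full* if its area is at least $\delta$ times that of its axis-parallel bounding box.

**Theorem 2.** *Let $\varepsilon,\delta>0$. There is a polynomial time algorithm which packs any list $L$ of $\delta$-full convex polygons, whose vertices have abscissae in $\frac1W\mathbb Z$ for an integer $W\ge2$, into a strip of width 1 and height at most $(1+\varepsilon)\mathrm{OPT}(L)+C(\log W)^Ch$. Here $C$ depends only on $\varepsilon$ and $\delta$.*

**Theorem 3.** *Let $\varepsilon>0$. There is a polynomial time algorithm which packs any list $L$ of $n$ convex polygons into a strip of width $1+\varepsilon$ and height at most $(1+\varepsilon)\mathrm{OPT}(L)+C(\log 2n)^Ch$. Here $\mathrm{OPT}(L)$ refers to width 1, and $C$ depends only on $\varepsilon$.*

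For rectangles, Theorem 1 gives the guarantee of [10, 11], and in particular contains the theorem of [7]. What is new is the class of pieces. As far as we know, the published schemes for other convex pieces require them to be *fat*, meaning that the ratio of circumradius to inradius is bounded. Miyazawa et al. [14] gave an asymptotic scheme for strip packing of circles, and Chagas, Dell'Arriva and Miyazawa [4] gave schemes for wide classes of fat convex objects. The recent bin-packing schemes of [15] assume a grid condition which, for convex polygons, is equivalent to fatness. For general convex polygons we know only of published algorithms with constant ratios; Kurpisz and Suter [13], building on Alt, de Berg and Knauer [1], obtain the absolute ratio 21.89.

Theorem 1 does not follow from these results by a change of coordinates, since flat and narrow pieces cannot be made fat simultaneously. Nor can the pieces be replaced by their bounding boxes, which already loses a factor 2 for right triangles.

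We use several known devices. Grouping by width is due to Fernandez de la Vega and Lueker [6], and was adapted to strips in [7, 12]. Shifted grids go back to Hochbaum and Maass [9]. The separation of sizes into levels, each with its own grid, is used in [2, 14], and overlaps are removed by pushing pieces upwards in [14]. A configuration program with many levels, kept integral at the top and made sparse level by level, appears in [4]. The additive term $h$ comes, as in [11], from placing a remainder of small area on top. Our main additions are a decomposition which handles thin and slanted pieces and gaps (Section 2.1), and the arguments which preserve the exact width of the strip when flat and narrow pieces meet at unboundedly many scales (Sections 2.2 and 2.3).

## 2. Proof of the theorems

We show that some nearly optimal packing consists of nested containers, each of which holds a bounded number of pieces and smaller containers. The containers come from a short list that can be computed in advance. A linear program then finds a nesting which is almost as good.

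We scale the vertical axis so that $h=1$, and write $S=S(L)$ and $\mathrm{OPT}=\mathrm{OPT}(L)$. Thus $\mathrm{OPT}\ge\max\{S,1\}$. We take $\varepsilon$ to be a sufficiently small power of two and prove the theorems with $O(\varepsilon)$ in place of $\varepsilon$. In Theorem 1, let $\delta$ be the least area of a shape in $\mathcal F$, so that all pieces are $\delta$-full.

Constants in $O(\cdot)$ never depend on $\varepsilon$. In the proofs of Theorems 1 and 2 they may depend on $\delta$. The letter $C$ denotes constants, not always the same, which may depend on all the fixed parameters. The word "bounded" is used in the same sense.

The algorithms *set aside* some pieces, to be packed on top at the end. To begin with, they set aside the pieces of area less than
$$a_0=\varepsilon(S+1)/n .$$
These have total area at most $2\varepsilon\,\mathrm{OPT}$.

For a convex set $K$, let $|K|$, $w(K)$ and $h(K)$ be its area, width and height, and let $t(K)$ be the length of its longest vertical chord. Then $w(K)t(K)/2\le|K|\le w(K)t(K)$. In particular, $t(K)\ge\delta h(K)$ if $K$ is $\delta$-full. A *spine* of $K$ is a segment from a leftmost point to a rightmost point. Every point of $K$ is within vertical distance $t(K)$ of a spine.

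Two sets *overlap* if their interiors meet. A set *fits* in another if the latter contains a translate of it. The *thickening* of $K$ by $d$ is $K^{[d]}=K+\{0\}\times[-d,d]$. If two segments $I_1,I_2$ fit in a convex set $K$ and $\alpha_1,\alpha_2\ge0$, then
$$K+\alpha_1I_1+\alpha_2I_2\ \text{ fits in }\ (1+\alpha_1+\alpha_2)K. \tag{1}$$
For example, $K^{[d]}$ fits in $(1+2d/t(K))K$.

The first proposition disposes of the pieces set aside. The sorting by slope in its proof comes from [1].

**Proposition 2.1.** *Let $L'$ be a list of at most $n$ pieces with heights at most 1.*

(i) *If the pieces are polygons, they can be packed in polynomial time within height $O(S(L')+1)$.*

(ii) *If they are $\delta$-full, they can be packed in time $Cn$ within height $1+4S(L')/\delta+4\varepsilon$.*

**Proof.** (i) Given $K$, let $u$ be the power of two with $u/2<w(K)\le u$, and let $s$ be the slope of a spine. Then $|s|u\le2$, and $K$ lies in a parallelogram of width $u$ and slope $s$ with vertical sides of length $2t(K)\le2$.

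For each $u$, sort these parallelograms by slope. Cut the sequence into runs in which the left sides have total length at most 4 and, except in the last run, more than 2. Within a run, place the left sides end to end on a vertical line, with slopes increasing upwards. The parallelograms do not overlap, and they lie in a rectangle of width $u$ and height 8. Since $u\,t(K)\le4|K|$, these rectangles have total width at most $4S(L')+2$. Next-fit arranges them in at most $8S(L')+5$ rows.

(ii) Round the height of each bounding box up to the least power of two which is also at least $\varepsilon/n$, and sort by buckets. The rounded boxes have total area at most $2S(L')/\delta+2\varepsilon$. Next-fit decreasing height uses at most twice the area plus the largest height [5, proof of Theorem 1]. □

In particular, $\mathrm{OPT}=O(S+1)$ in all three theorems.

Of two non-overlapping convex sets, one is *below* the other if it is the lower one on some vertical line meeting both interiors. It is then the lower one on every such line. The ordering in the next proposition is classical [8].

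**Proposition 2.2.** *The members of a finite packing of convex sets can be numbered $K_1,K_2,\dots$ so that $i<j$ whenever $K_i$ is below $K_j$. For any $d_i\ge0$, the sets $K_i^{[d_i]}$ can be packed with unchanged abscissae, using extra height $2\sum_i d_i$.*

**Proof.** Suppose that the relation has a cycle, and take a shortest one. Its length is at least 3. Let $K$ be a member whose right end is leftmost. A vertical line just to the left of that end meets the interiors of $K$ and of its two neighbours in the cycle. So the predecessor of $K$ is below its successor, and the cycle can be shortened. This contradiction gives the numbering.

For the second assertion, raise $K_i$ by $d_i+2(d_1+\dots+d_{i-1})$. □

We now define the nestings. Fix a constant $c\ge1$. A *catalogue* is a finite set of *types*, each of which is a polygon with at most $c$ vertices and area at most $c$, considered up to translation. Each type is labelled either a *piece type* or a *container type*.

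A *rule* consists of a container type, its *parent*, and a list of at most $c$ types, its *children*. We require that the children can be packed in the parent, and that every child which is a container type has at most $3/4$ of the area of the parent.

A *plan* is a finite forest whose nodes carry types. Its roots are containers, its nodes of piece type are leaves, and every container node forms a rule with its children. Given a list $\hat L$ of piece types, strike out one member, as long as there is one, for each leaf of the same type. The total area of the remaining members is the *deficit* of the plan.

In Section 2.1 we construct plans for packings in a rectangle which may be slightly enlarged. Section 2.2 gathers the narrow pieces of a packing into such rectangles. Section 2.3 then constructs a plan for the strip itself. Section 2.4 gives an algorithm which competes with the best plan, and Section 2.5 concludes.

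### 2.1. Reduction to few types in an enlarged rectangle

**Proposition 2.3.** *Fix $0<\omega\le1$, $H\ge1$ and a power of two $\gamma\le1/32$. Let $L'$ be a list of $\delta$-full convex polygons with widths at most $\omega$, heights at most $H$ and areas at least $a_0$. One can set aside pieces of total area at most $\gamma S(L')$, and compute a catalogue in which each remaining piece $K$ fits in a piece type $\hat K$ with $|\hat K|\le2|K|$, so that the following hold.*

(i) *All types have area at least $a_0$. For every $j\ge1$, at most $Cj^C\min\{1/\delta,2^j\}$ types have area at least $2^{-j}$.*

(ii) *Suppose that a non-empty set of remaining pieces is packed in a rectangle $B$ of width $\omega$ and height at most $H$. Then there is a plan with a single root, which fits in $(1+16\gamma)B$, whose leaves are the types of these pieces, except for pieces of total area at most $2\gamma|B|$.*

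*The constants $c$ and $C$ depend only on $\omega,H,\gamma$. The time is linear in the number of vertices of $L'$, plus a polynomial in the bound that* (i) *gives for the size of the catalogue.*

**Proof.** By a horizontal scaling we may assume that $\omega=1$.

*Piece types.* Put $M=\gamma^{-2/\gamma}$. For $q\in\{1,\dots,1/\gamma\}$, consider the numbers $g_i=\gamma^{2q}M^{1-i}$, $i\ge1$. The intervals $[\gamma g_i,g_i/\gamma)$ belonging to different pairs $(q,i)$ are disjoint. Choose $q$ so that the pieces with widths in its intervals have total area at most $\gamma S(L')$, and set them aside. The *level* of another piece $K$ is the least $i$ with $w(K)\ge g_i/\gamma$. If $i\ge2$, then $w(K)<\gamma g_{i-1}$.

Let $K$ have level $i$ and a spine of slope $s$. Let $v$ be the power of two in $(\gamma t(K)/2,\gamma t(K)]$. Define $\hat K$ as the convex hull of the points of $g_i\mathbb Z\times v\mathbb Z$ in
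$$K+[-g_i,g_i](1,s)+[-v,v](0,1).$$
Each point of $K$ lies on a segment of slope $s$ joining two consecutive columns of the lattice, and each end of that segment lies between two of the chosen points. Hence $K\subseteq\hat K$. By (1),
$$\hat K+[0,g_i](1,s)\ \text{ fits in }\ (1+5\gamma)K. \tag{2}$$
In particular $|\hat K|\le2|K|$.

*Cells.* Take a packing as in (ii) and dilate it by $1+5\gamma$. Choose $\xi$ uniformly in $[0,g_1)$, and call the vertical lines with abscissae in $\xi+g_i\mathbb Z$ the *$i$-lines*. Drop every piece of level $i\ge2$ whose dilated copy meets an $(i-1)$-line. Each piece is dropped with probability at most $2\gamma$, so we can fix $\xi$ for which the dropped pieces have total area at most $2\gamma|B|$.

By (2), inside each other dilated piece of level $i$ we can place $\hat K$ with its vertices on $i$-lines. For the rest of the construction, "piece" means one of these placed polygons.

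Widen the dilated rectangle to the nearest 1-lines, and call the result the *cell* of level 1. In general, a cell $Q$ of level $i$ is a trapezoid with vertical parallel sides, possibly a triangle. The $i$-lines divide it into at least 4 and at most $2M$ *slabs*. A piece of level $i$ in $Q$ crosses completely each slab that it enters. The gaps which these pieces leave in the slabs are therefore trapezoids, and those of positive area are the cells of level $i+1$ in $Q$. Each has area at most $|Q|/2$, and every piece of higher level in $Q$ lies in one of them.

The pieces of level $i$ and the cells of level $i+1$ in $Q$ are the *atoms* of $Q$. They tile $Q$, and there are at least two of them. We subdivide only the cells that contain a piece.

*Clusters.* Order the atoms of $Q$ by Proposition 2.2. The set of all of them is the *top cluster* of $Q$. To split a cluster, choose a *median* atom such that the atoms before it, and also the atoms after it, have at most half the area of the cluster. Cut each of these two sets along every $i$-line which none of its atoms crosses. The resulting parts and the median are the *members* of the cluster. There are at most $4M+1$ members. Those with more than one atom are again clusters, and are split in turn.

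We identify a cluster with the union of its atoms. By induction, its atoms in any slab are consecutive from bottom to top. A cluster thus consists of one trapezoid in each of several consecutive slabs.

Let $\mathcal E$ consist of 0 and the slopes of all non-vertical edges of piece types. We claim that
$$\text{a cluster }T\text{ lies within vertical distance }C|T|/g_i\text{ of a line with slope in }\mathcal E. \tag{3}$$
The vertical chords of the trapezoids of $T$ have length at most $t=2|T|/g_i$. The lower side of each trapezoid lies on an edge of a piece or on the floor of the rectangle, so its slope is in $\mathcal E$. In a top cluster these lower sides are collinear, and (3) follows.

In any other cluster, two consecutive slabs are crossed by a common piece. Its spine is within distance $t$ of the lower side in each of the two slabs. Two lines that are within distance $t$ across one slab are within distance $(4M+1)t$ across $Q$. So the lines carrying the lower sides are all within distance $O(M^2t)$ of each other across $Q$, and any of them satisfies (3).

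*Rounding the clusters.* The *index* of a cluster $T$ is $j(T)=\lceil\log(8H/|T|)\rceil$. The cell of level 1 has area at most $4H$, so every cluster of a cell of level $i$ has index at least $i$. Distinct clusters of one cell with equal index do not overlap. Let $u(T)$ be the largest power of two not exceeding
$$\frac{\gamma|T|}{8Mg_i\,j(T)^3}.$$
Put $d=0$ for an atom, and let $d(T)$ be $u(T)$ plus the sum of the values of $d$ over the members of $T$. Grouping the clusters of $Q$ inside $T$ by index, we get
$$d(T)\le\frac{\gamma|T|}{8Mg_i}\sum_{j\ge j(T)}j^{-3}\le\frac{\gamma|T|}{4Mg_i\,j(T)^2}. \tag{4}$$

To obtain the polygon $\hat T$, thicken $T$ by $d(T)-u(T)$, and then move the corners of each trapezoid vertically outwards to multiples of $u(T)$. Thus $T\subseteq\hat T\subseteq T^{[d(T)]}$.

The members of $T$, with each cluster $T'$ among them replaced by $\hat T'$, can be packed in $\hat T$. Indeed, list first the parts before the median, then the median, then the parts after it. This agrees with the vertical order in every slab, so the raising used in Proposition 2.2 applies.

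Clusters have width at most $2Mg_i$, and $|Q|\le2Mg_it(Q)$. Hence (4) and (1) give
$$|\hat T|\le(1+\gamma)|T|,\qquad \hat Q\ \text{ fits in }\ (1+\gamma/i^2)Q, \tag{5}$$
where $\hat Q$ is the rounded top cluster of $Q$.

*The plan.* Put $\lambda_i=1+4\gamma/i$, so that $\lambda_i\ge\lambda_{i+1}(1+\gamma/(i+1)^2)$. For each cluster $T$ of a cell of level $i$, provided that $T$ contains a piece, create a node of type $\lambda_i\hat T$. Its children correspond to those members of $T$ which are or contain pieces:

- a piece gives a leaf $\hat K$;
- a cluster $T'$ gives the node $\lambda_i\hat T'$;
- a cell $Q'$ gives the node $\lambda_{i+1}\hat Q'$ of its top cluster.

The children can be packed in the parent, because $\hat K$ fits in $\lambda_i\hat K$ and, by (5), $\lambda_{i+1}\hat Q'$ fits in $\lambda_iQ'$.

A container child can come from a set of area more than $|T|/2$ only if that set is a cell and is the median of $T$. In this case replace the child by its own children. The containers among them come from sets of at most half the area of that cell, so no further replacement is needed. Now every node has at most $8M+1$ children. The area of $\lambda_i\hat T$ lies between $|T|$ and $\frac32|T|$, so the condition with the factor $3/4$ holds. The root fits in $B$ dilated by
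$$(1+5\gamma)(1+2\gamma^2)(1+\gamma)(1+4\gamma)\le1+16\gamma .$$
This proves (ii), provided that the catalogue contains all the types just used.

*The catalogue.* Fix a level $i$ and an index $j\ge i$. There are boundedly many possible values of $u=u(T)$, and $u\ge2^{-j}/(Cj^3)$. Let $s$ be the slope in (3), and let $s'$ be the nearest multiple of $u/g_i$. After a translation, the at most $8M$ corners of $\hat T$ have the form
$$(mg_i,\ s'mg_i+m'u),\qquad m,m'\in\mathbb Z,\quad 0\le m\le2M,\quad |m'|\le Cj^3 .$$
This gives at most $Cj^C$ polygons for each $s'$.

We count the values of $s'$ in two ways. First, $s$ is the slope of a segment which crosses a slab inside the cell of level 1, so $|s|g_i\le2H$. The integer $s'g_i/u$ therefore has modulus at most $Cj^32^j$.

Second, a piece type has height at most $2t(K)/\delta\le4v/(\gamma\delta)$. So every slope in $\mathcal E$ has the form $2^em_1/m_2$, with integers $e$, $|m_1|\le4/(\gamma\delta)$ and $1\le m_2\le2M$. For given $m_1$ and $m_2$, at most $Cj$ exponents $e$ give a non-zero $s'$ in the range just found. Hence $s'$ takes at most $Cj^3\min\{1/\delta,2^j\}$ values.

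As container types we list, for all $i\le j$, all these polygons dilated by $\lambda_i$ whose area lies between $a_0$ and $24H2^{-j}$. This includes every container type used above, and satisfies (i).

Piece types of area at least $2^{-j}$ are counted in the same way, with $v$ in place of $u$ and the spine in place of the line in (3). They have $t(K)\ge2^{-j-1}$ and $w(K)\ge2^{-j-1}/H$, so there are at most $Cj^2$ pairs $(i,v)$. Moreover $|s|g_i/v\le h(K)/v\le C\min\{1/\delta,2^j\}$. This proves (i).

Each $\hat K$ is found by intersecting a polygon with boundedly many vertical lines. It is described by boundedly many integers from the ranges above, so equal types are recognized by table look-up. The time bound follows. □

### 2.2. Separation of the narrow pieces from the wide ones

We want to apply Proposition 2.3 to the narrow pieces, in rectangles of a fixed width which avoid the wide pieces. We cannot simply drop the narrow pieces that pass near the end of a wide one, since very flat wide pieces may touch all of them. Instead, we move the narrow pieces away from these ends, and show that few of them would have to move in both directions.

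**Proposition 2.4.** *Let $\varepsilon,\gamma,\beta<1$ be powers of two. There is a power of two $\omega=\omega(\varepsilon,\gamma,\beta)<\beta$ with the following property. Suppose that $[0,1]\times[0,Z]$ contains finitely many rectangles of width at least $\beta$, called bars, and a packing of pieces of width at most $\varepsilon\omega$ and height at most 1 which overlap no bar. Then, after pieces of total area $O(\varepsilon Z)$ are dropped and the others are shrunk in the ratio $1/(1+\gamma)$, they can be packed into rectangles of width $\omega$ and height at most $1/\varepsilon$, called boxes. The boxes lie in $[0,1]\times[0,Z]$ and overlap neither each other nor any bar.*

**Proof.** Put $m_0=2(8/(\varepsilon\gamma^2)+1)^2$. Choose a power of two $\zeta\le\varepsilon\beta/m_0$, and put $\omega=\varepsilon\zeta$. Divide the strip by vertical lines into *windows* of width $\beta$, these into *columns* of width $\zeta$, and these into *lanes* of width $\omega$. Drop the pieces which do not lie in a single lane, and those in the first or last lane of a column. Their area is $O(\varepsilon Z)$.

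Shrink each other piece about one of its points at half its height. Let $J$ be the closed interval of ordinates of the shrunk piece, $|J|$ its length, and $J^\circ$ the open interval of ordinates of the original piece. Then $J^\circ$ extends $J$ by $\gamma|J|/2$ at each end.

Fix a column. A bar which overlaps it either spans it, or enters from the left and ends inside it, or enters from the right and ends inside it. Let $Y_{\rm l}$ and $Y_{\rm r}$ be the unions of the closed intervals of ordinates of the bars of the second and third kind, and let $Y=Y_{\rm l}\cup Y_{\rm r}$.

Give the sign $+$ to the points of $Y_{\rm l}$, and the sign $-$ to those of $Y_{\rm r}\setminus Y_{\rm l}$. Give each bounded gap of $Y$ the sign of its lower end, and each unbounded gap the sign of its only end. If $Y$ is empty, use $+$ everywhere. A piece in the column is *good* if the sign is constant on $J$ and $J$ does not meet both $Y_{\rm l}$ and $Y_{\rm r}$.

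*The good pieces.* Move each good piece one lane to the right if its sign is $+$, and one lane to the left otherwise. It stays in its column. Two good pieces of a column whose intervals meet move together, so no overlap arises.

Suppose that $J$ meets the ordinates of a bar which overlaps the column. That bar cannot span the column, since it would overlap the original piece. If it enters from the left, then it ends before the right side of the old lane of the piece, and the piece has moved right. The other case is symmetric. In both cases the bar does not overlap the new lane.

Each good piece therefore lies in a maximal rectangle which has the full width of a lane and overlaps no bar. Cut these rectangles by horizontal lines spaced $1/\varepsilon$ apart, and drop the pieces that are cut. For a suitable offset these have area at most $\varepsilon Z$. This gives the boxes.

*The other pieces.* Call a piece *critical* if $J$ meets $Y$, and both $Y_{\rm l}$ and $Y_{\rm r}$ come within distance $|J|/\varepsilon$ of $J$.

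Consider a piece which is neither good nor critical. Its interval $J$ meets exactly one of $Y_{\rm l},Y_{\rm r}$, and contains a point of the opposite sign. That point lies in a bounded gap $(y_1,y_2)$ with $y_2\in J$ and with $y_1$ in the other set. As the piece is not critical, $|J|<\varepsilon(y_2-y_1)$. So the shrunk piece lies within vertical distance $\varepsilon(y_2-y_1)$ of $y_2$. Summing over gaps and columns, such pieces have area $O(\varepsilon Z)$.

It remains to bound the area of the critical pieces. We claim that, within a window, a horizontal line meets shrunk critical pieces in at most $m_0$ columns. Let $y$ be the ordinate of the line, and choose one such piece in each of these columns.

Take two of them, $K$ and $K'$, with $K'$ on the left, and use primes for the sets belonging to $K'$ and its column. A bar entering the column of $K$ from the left spans the column of $K'$, and symmetrically. Hence
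$$Y_{\rm l}\cap J'^\circ=\emptyset,\qquad Y'_{\rm r}\cap J^\circ=\emptyset. \tag{6}$$
The set $Y_{\rm l}$ has a point within distance $2|J|/\varepsilon$ of $y$, so (6) gives $\gamma|J'|/2\le2|J|/\varepsilon$. The same holds with $J$ and $J'$ exchanged. Thus, if $l$ is the least length of the chosen intervals, all their ends are within distance $4l/(\varepsilon\gamma)$ of $y$.

If $J$ meets $Y_{\rm l}$, then $J\not\subseteq J'^\circ$ by (6). If $J'$ meets $Y'_{\rm r}$, then $J'\not\subseteq J^\circ$. In either case the lower ends or the upper ends of $J$ and $J'$ differ by at least $\gamma l/2$. It follows that at most $m_0/2$ chosen intervals meet the set $Y_{\rm l}$ of their column, and at most $m_0/2$ meet the set $Y_{\rm r}$. This proves the claim.

The shrunk critical pieces therefore have area at most $m_0\zeta Z/\beta\le\varepsilon Z$. We drop them too. □

### 2.3. Reduction of strip packing to a nested bin-packing problem

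In this section we are in the setting of Theorem 1 or Theorem 2.

For a power of two $b\le1$, put
$$\gamma=\varepsilon b,\qquad\omega=\omega(\varepsilon,\gamma,\gamma b),\qquad b'=\varepsilon\omega .$$
Iterating $b\mapsto b'$ from $b=1$ produces disjoint intervals $(b',b)$. For one of the first $1/\varepsilon$ of them, the pieces with widths in the interval have total area at most $\varepsilon S$. Set these pieces aside and fix the corresponding $b,\gamma,\omega$. The other pieces are *wide*, of width at least $b$, or *narrow*, of width at most $\varepsilon\omega$.

*Rounding the shapes.* Let $F$ be a shape. Let $\Gamma\subset[0,1]$ be a finite set containing 0 and 1, such that the upper and lower boundary functions of $F$ vary by at most $\gamma/4$ between consecutive points of $\Gamma$. Let $F'$ be the convex hull of the points of $\Gamma\times\frac\gamma4\mathbb Z$ in $F^{[\gamma]}$. Then
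$$F\subseteq F'\subseteq F^{[\gamma]},$$
and $F'$ is determined by the extreme chosen points on $O(1/\gamma)$ horizontal lines. Let $k$ be the number of distinct polygons $F'$ that occur.

In Theorem 1, a suitable $\Gamma$ exists because the boundary functions of a planar convex body are uniformly continuous. We have $k\le|\mathcal F|$, and the polygons $F'$ are built into the algorithm.

In Theorem 2, the boundary functions have slopes of modulus at most $W$. By convexity, their slopes at $x$ also have modulus at most $1/\min\{x,1-x\}$. So one set $\Gamma$ serves for all pieces: take $0$, $1/2$, the numbers $\frac{\gamma}{4W}(1+\gamma/4)^i<1/2$ with $i\ge0$, and their images under $x\mapsto1-x$. Then $|\Gamma|\le C\log W$, and
$$k\le C(\log W)^C. \tag{7}$$

*Rounding the dimensions.* Let $K$ have shape $F$. Round $h(K)/w(K)$ up to a number $\rho$ with $\log(2/\gamma)$ significant binary digits. This increases it by a factor at most $1+\gamma$. Let $P(K)$ be the image of $(F')^{[\gamma]}$ under $(x,y)\mapsto(w(K)x,\rho w(K)y)$. Then
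$$K\subseteq P(K)\subseteq K^{[4\gamma h(K)]}. \tag{8}$$
So $P(K)$ has the same width as $K$, has area $O(|K|)$, and is $\delta/2$-full.

Put two wide pieces in the same class if they have the same $F'$ and the same $\rho$. The polygons $P(K)$ of a class are homothetic, so each fits in every wider one. Their areas are within a factor $b^{-2}$ of each other.

We group each class as in [6]. If a class has $m$ pieces, divide it, in order of non-increasing width, into groups of $\lceil\varepsilon b^2m\rceil$ pieces, the last possibly smaller. If this group size is 1, let each $P(K)$ be the type of its piece. Otherwise set aside the first group, and give each other piece the widest polygon of its group as its type. This type fits in $P(K)$ for every $K$ in the preceding group.

The pieces set aside have area $O(\varepsilon S)$. Each class has boundedly many groups, which are found in linear time by selection [3]. At most $Ckj$ of these *wide types* have area at least $2^{-j}$, and all have area at least $a_0$.

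To the polygons $P(K)$ of the narrow pieces we apply Proposition 2.3, with width $\omega/(1+16\gamma)$, height $2/\varepsilon$ and accuracy $\gamma$. Let $\hat L$ be the list of the types of all wide and narrow pieces not set aside. Its total area is $O(S)$.

**Proposition 2.5.** *The wide members of $\hat L$, together with some boxes of width $\omega$ and height at most $2/\varepsilon$, can be packed within height $(1+O(\varepsilon))\mathrm{OPT}$, in such a way that each box holds the root of a plan and these plans together have deficit $O(\varepsilon\,\mathrm{OPT})$ for the narrow members of $\hat L$.*

**Proof.** Start from an optimal packing. The heights of the wide pieces, and likewise those of their types, add up to $O(S/b)$. By Proposition 2.2, thickening each of them by $O(\gamma)$ times its height costs extra height $O(\varepsilon S)$. We shall do this three times.

The first thickening allows us, by (8), to replace the wide pieces by the polygons $P(K)$, and then to put the wide types in the places of the preceding groups.

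Next cut each wide type $P$ into $1/\gamma$ horizontal slices of equal height, and take their bounding rectangles as bars. Each slice contains a translate of $\gamma P$, obtained by shrinking $P$ about a suitable one of its points. So the bars have width at least $\gamma b$. They cover $P$ and lie in $P^{[\gamma h(P)]}$. After a second thickening they overlap no narrow piece, and we apply Proposition 2.4.

Put $\kappa=(1+\gamma)(1+8\gamma/\delta)$ and $\Lambda=(1+16\gamma)\kappa$. Then $\Lambda=1+O(\gamma)$, and $\Lambda\le2$ for small $\varepsilon$. In each box, drop the pieces not contained in the leftmost part of width $\omega/\Lambda$. Their area is an $O(\varepsilon)$ fraction of the area of the box.

Dilate the rest of the content by $\kappa$. By (1) and (8), this gives a packing of the corresponding polygons $P(K)$ in a rectangle of width $\omega/(1+16\gamma)$. Proposition 2.3 now gives a plan whose root fits in the box stretched vertically by $\Lambda$. Empty boxes are discarded.

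Finally, stretch the whole arrangement of boxes and wide types vertically by $\Lambda$. A wide type $P$ fits in its stretched copy thickened by $(\Lambda-1)h(P)$, so a third thickening restores it. □

Call the wide types and boxes of this packing *objects*, and put $\theta=\varepsilon\omega$. Objects have width at least $\omega$ and area at least $a_0$, and they are $\delta/2$-full. Their heights thus add up to $O(\mathrm{OPT}/\omega)$. Thickening each by $O(\theta)$ times its height therefore costs $O(\varepsilon\,\mathrm{OPT})$.

**Proposition 2.6.** *From the wide types one can compute a set $X_0$ of at most $(Ck\log2n)^C$ numbers such that Proposition 2.5 holds with the abscissa of the left end of every object in $X_0$.*

**Proof.** Locate an object $p$ by the lower left corner $(x_p,y_p)$ of its bounding box, and write $w_p,h_p$ for its dimensions. If $\sigma=x_q-x_p$ lies in $(-w_q,w_p)$, then $p$ is below $q$, without overlap, exactly when $y_q-y_p\ge D_{pq}(\sigma)$. Here $D_{pq}$ is the upper boundary function of the difference set $p-q$, with both objects located at the origin. It is concave and piecewise linear on $[-w_q,w_p]$, with values in $[-h_q,h_p]$.

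Choose $O(1/\theta)$ division points, including $-w_q$ and $w_p$, such that $D_{pq}$ varies by at most $\theta(h_p+h_q)$ between consecutive ones. The height of a box changes $D_{pq}$ only by an additive constant, so for a box we use the division points of a segment of length $\omega$. Let $\Delta$ be the set of those absolute values of division points which are at least $\omega/2$. It depends only on the wide types and $\omega$, contains all widths of objects, and has at most $C(k\log2n)^2$ elements.

Put $\eta=\theta\omega/4$. Taking the objects in order of increasing $x_q$, define
$$x'_q=\max\Big(\{\eta\lfloor x_q/\eta\rfloor\}\cup\{x'_p+e:\ e\in\Delta,\ x_p+e\le x_q\}\Big).$$
By induction, $x_q-\eta<x'_q\le x_q$ and $x'_q\ge0$. Also $x'_q$ is a multiple of $\eta$ in $[0,1]$ plus at most $2/\omega$ elements of $\Delta$. Let $X_0$ be the set of all such sums.

Objects whose horizontal ranges did not overlap still have this property, since $\Delta$ contains the widths. Now let $p$ be below $q$ in the old packing. Put $\sigma'=x'_q-x'_p$, so that $|\sigma'-\sigma|<\eta$, and suppose that $\sigma'\in(-w_q,w_p)$. We claim that
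$$D_{pq}(\sigma')\le D_{pq}(\sigma)+\theta(h_p+h_q). \tag{9}$$

If $\sigma'\ge\sigma\ge-3\omega/4$, concavity bounds the increase by
$$\frac{\eta(h_p+h_q)}{\sigma+w_q}\le\theta(h_p+h_q).$$
The case $\sigma'\le\sigma\le3\omega/4$ is symmetric. In the remaining cases $\sigma$ and $\sigma'$ have the same sign and $\omega/2<|\sigma'|<|\sigma|$. By the definition of $x'$, no $e\in\Delta$ satisfies $|\sigma'|<e\le|\sigma|$. So $\sigma$ and $\sigma'$ lie between the same two consecutive division points, and (9) holds again.

Give the objects their new abscissae and raise them as in Proposition 2.2, using the old order and $d_p=\theta h_p$. For $p$ below $q$, the difference $y_q-y_p$ grows by at least $\theta(h_p+h_q)$. By (9) we obtain a packing. □

We can now describe the whole strip by a plan. Call a rectangle a *bin* if its width is 1 and its height is a positive multiple of $\varepsilon$ not exceeding $\varepsilon^{-2}$.

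**Proposition 2.7.** *One can compute a set $X$ of at most $(Ck\log2n)^C$ numbers with the following property. Extend the catalogue of the narrow pieces by the wide types and by the following container types:*

(a) *the bins;*

(b) *the rectangles of area at least $a_0$ whose height is a power of two not exceeding 1 and whose width lies in $(X-X)\cap[\omega,1]$.*

*Then, for a suitable constant $c$, some plan has deficit $O(\varepsilon\,\mathrm{OPT})$ for $\hat L$. Its roots are bins, all but at most two of height $\varepsilon^{-2}$, with total height between $\mathrm{OPT}$ and $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof.** Take the packing of Proposition 2.6. Put $r_0=\varepsilon^{-2}$ and $r_i=\theta^{2q+2(i-1)/\varepsilon}$ for $i\ge1$. Choose $q\in\{1,\dots,1/\varepsilon\}$ so that the objects with heights in the intervals $[\theta r_i,r_i/\theta)$, $i\ge1$, carry at most an $\varepsilon$ fraction of the total area. Drop them. The *level* of another object is the least $i\ge1$ for which its height is at least $r_i/\theta$. An object of level $i$ has height at most $2\varepsilon r_{i-1}$.

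Thicken each object by $2\theta$ times its height, using Proposition 2.2. Choose $\xi$ uniformly in $[0,r_0)$. The horizontal lines with ordinates in $\xi+r_i\mathbb Z$ divide the strip into *$i$-rows*. Drop each object of level $i$ whose thickening does not lie in one $(i-1)$-row. For a suitable $\xi$ this drops area $O(\varepsilon\,\mathrm{OPT})$. Dropping an object increases the deficit by at most its area.

Lower each remaining object of level $i$ by less than $r_i$, so that its lowest point lies on the boundary of an $i$-row. Its *outline* is the union of the bounding rectangles of its parts in the $i$-rows. The outline lies in the space reserved for the thickened object, since $r_i$ is at most $\theta$ times the height of the object.

The vertical sides of the outline have abscissae in $X_0$ plus certain offsets. For a box the offsets are 0 and $\omega$. For a wide type $P$ they are determined by $P$ and $r_i$, and $r_i$ is a power of two between $h(P)/C$ and $h(P)$. So each wide type has boundedly many possible offsets. Let $X$ consist of 0, 1 and all sums of an element of $X_0$ and a possible offset.

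We define *compartments* recursively. Take a part of the strip which contains all thickened objects, is bounded by ordinates in $\xi+\varepsilon\mathbb Z$, and has height between $\mathrm{OPT}$ and $(1+O(\varepsilon))\mathrm{OPT}$. Its intersections with the 0-rows are the compartments of level 1. They are bins as required.

In a compartment of level $i$, remove the outlines of the objects of level $i$. What is left of each $i$-row is a union of rectangles of height $r_i$, and every thickened object of higher level in the compartment lies in one of them. Those rectangles which contain an object are the compartments of level $i+1$. They are of the form (b).

The children of a compartment of level $i$ are its wide types of level $i$, the roots held by its boxes of level $i$, and its compartments of level $i+1$. Each of these objects and compartments has area at least $\delta\omega r_i/2$, while the parent has area at most $r_{i-1}\le Cr_i$. So the number of children is bounded.

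A child compartment has at most half the height of its parent. The same is true of a box if $i\ge2$, and if $i=1$ a box has at most half the width of its parent. So the condition on areas holds, and we have a plan. □

### 2.4. An algorithm for nested bin packing

The number of widths in Proposition 2.7(b) grows with $n$, so we cannot afford to lose one container of each type. We shall use the fact that rectangles of equal height are ordered by inclusion.

The *rank* of a type $\tau$ is the integer $j\ge1$ with $c2^{-j}<|\tau|\le c2^{1-j}$. Suppose that the catalogue is partitioned into *families*. Each piece type is a family by itself. Each other family consists of container types of equal rank, ordered so that each fits in the next. Let $N(j)$ be the number of families of rank at most $j$, and put
$$j^+=j+\lceil2\log j+\log(c/\varepsilon)\rceil .$$

**Proposition 2.8.** *Let a catalogue with its families be given, together with a list $\hat L$ of at most $n$ piece types and a list of container types, called roots, of total area $A\ge1$. Suppose that some plan with these roots has deficit $\ell$. Then one can pack into the roots all of $\hat L$ except for members of total area*
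$$O(\ell+\varepsilon A)+C\sum_j j^2\,2^{-j}N(j^+), \tag{10}$$
*where the sum is over the ranks that occur. If $N(j)\le cj^c$ for all $j$, the second term can be omitted.*

*The time is $C(n+(A+S(\hat L))/a)$, where $a$ is the least area of a type, plus a polynomial in the size of the catalogue and the logarithms of the lengths of the two lists. The constants $C$ and the polynomial depend only on $c$ and $\varepsilon$.*

**Proof.** *Listing the rules.* There are polynomially many candidates. To test one, triangulate the children and the complement of the parent in its bounding box. Two triangles do not overlap exactly when the line through an edge of one of them separates them. After choosing such an edge for every relevant pair, we have linear conditions on the translations. Boundedly many linear programs of bounded size thus decide whether the candidate is a rule, and give a packing if it is.

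*The linear program.* Let $p(R)$ be the parent of a rule $R$, and call its rank the rank of $R$. Let $a_{R\tau}$ be the number of children of $R$ of type $\tau$. Let $n_\tau$ and $m_\tau$ be the multiplicities of $\tau$ in $\hat L$ and among the roots. Consider the system
$$n_\tau+\sum_{p(R)=\tau}x_R\ \le\ m_\tau+z_\tau+\sum_Ra_{R\tau}x_R\quad\text{for all }\tau,\qquad x,z\ge0. \tag{11}$$
A plan gives a solution in which $x_R$ counts the uses of $R$, $z$ vanishes on container types, and $\sum|\tau|z_\tau$ is the deficit.

Every solution satisfies, for each $j$,
$$\sum_{R\text{ of rank }j}|p(R)|\,x_R\ \le\ 3\Big(A+\sum_{\tau\text{ container}}|\tau|z_\tau\Big). \tag{12}$$
To see this, fix $\alpha>0$, multiply the inequalities of the container types of area more than $3\alpha/4$ by these areas, and add. A rule contributes to the right-hand side only if $|p(R)|>\alpha$, and then at most $|p(R)|x_R$. Cancelling these terms bounds the sum over the rules with $3\alpha/4<|p(R)|\le\alpha$ by the bracket in (12). Three such ranges cover a rank.

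Call a rule of rank $j$ *balanced* if its children have rank at most $j^+$. In the given plan, delete every child of rank more than $j^+$ of a node of rank $j$, together with its descendants. The children deleted from such a node have at most an $\varepsilon/j^2$ fraction of its area. By (12), the deficit grows by $O(\varepsilon A)$.

We therefore keep only the balanced rules, and minimize $\sum_\tau c2^{1-\mathrm{rank}(\tau)}z_\tau$ subject to (11). Let $(x,z)$ be an optimal solution and $V$ its value. Then $V=O(\ell+\varepsilon A)$, and also $V\le2S(\hat L)$.

*A sparse solution.* For a family $\Phi$ of rank $j$, let $\mu_\Phi$ be the sum of the $x_R$ with $p(R)\in\Phi$. Divide $\Phi$ greedily into $O(j^2/\varepsilon)$ *blocks* of consecutive types, each of which either is a single type or carries at most $\varepsilon\mu_\Phi/j^2$ of this sum. For each block $I$, consider the two linear forms
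$$\sum_{p(R)\in I}x_R\qquad\text{and}\qquad\sum_R\sum_{\tau\in I}a_{R\tau}x_R .$$
Compute a vertex $x'$ of the polytope of non-negative vectors on which all these forms take the same values as on $x$.

The columns belonging to the positive coordinates of $x'$ are linearly independent. Those of rules of rank at most $j$ vanish outside the blocks of rank at most $j^+$. Hence
$$\#\{R:\ x'_R>0,\ \mathrm{rank}(R)\le j\}\le Cj^2N(j^+). \tag{13}$$

*The packing.* Make $\lceil x'_R\rceil$ copies of each rule $R$. Call the roots, and the children of these copies, *slots*. Assign as many members of $\hat L$ as possible to slots of their own type. At most $z_\tau$ members of type $\tau$ remain unassigned.

In each container family $\Phi$, take the copies with parent in $\Phi$ from the largest to the smallest. Assign each to a free slot in $\Phi$ whose type is at least as large as its parent, if there is one. The number left unassigned is the largest excess of copies over slots in a final segment of $\Phi$, or zero if there is no excess.

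A final segment consists of whole blocks and at most one proper part of a block. To the whole blocks we apply (11). A block which is only partly included is not a single type, so it carries at most $\varepsilon\mu_\Phi/j^2$, for $x'$ as for $x$. The excess is therefore at most
$$\sum_{\tau\in\Phi}z_\tau+\frac{\varepsilon\mu_\Phi}{j^2}+\#\{R:\ x'_R>0,\ p(R)\in\Phi\}. \tag{14}$$

When we pass from a copy to the copy which owns its slot, the area of the parent strictly increases. So every assigned member of $\hat L$ ends up packed in a root or in the parent of an unassigned copy. The area not packed in the roots is thus at most the sum $U$ of $c2^{1-j}$ over all unassigned members and copies, where $j$ is their rank. By (12), (13) and (14),
$$U\le V+6(A+V)\sum_j\frac{\varepsilon}{j^2}+C\sum_jj^22^{-j}N(j^+),$$
which gives (10).

The number $U$ can be computed from the multiplicities alone, in polynomial time. Since $\sum x'_R=\sum x_R$, summing (12) over the ranks gives $\sum x'_R=O((A+V)/a)$. So the copies can be created and the packing written out within the stated time.

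*Removing the second term.* Suppose that $N(j)\le cj^c$ for all $j$. The second term of (10) is then dominated by a fixed convergent series, with sum $C_0$ say. If $A\ge C_0/\varepsilon$, it is absorbed by the first term.

Otherwise, choose a constant $j_0$ such that the terms of the series with $j>j_0$ add up to at most $\varepsilon\le\varepsilon A$. By (12), the given plan has boundedly many container nodes of rank at most $j_0$. They form its top part, and there are polynomially many possibilities for these nodes and their children. We try them all.

For each possibility, fill the children of piece type from $\hat L$. Take as new roots the container children and old roots of rank more than $j_0$. Their total area is at most $A$. Apply the method above to the rest of $\hat L$, using only rules of rank more than $j_0$. For the right possibility, $U=O(\ell+\varepsilon A)$. We compute $U$ for every possibility and write out only the packing with the least $U$. □

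### 2.5. End of the proofs

**Theorems 1 and 2.** Compute $\hat L$ and the catalogue of Proposition 2.7. Put the rectangles (b) of equal height and equal rank into one family, and every other type into a family of its own. These rectangles have widths in $[\omega,1]$, so they form boundedly many families of each rank. With Proposition 2.3(i) and the count of wide types, we get
$$N(j)\le Ckj^C .$$
All areas are at least $a_0\ge\varepsilon/n$, so the catalogue has at most $(Ck\log2n)^C$ types.

In the plan of Proposition 2.7, add empty bins to make the number of bins of height $\varepsilon^{-2}$ a multiple of $\lceil\varepsilon^3S\rceil$. This adds height at most $\varepsilon S$. As $\mathrm{OPT}=O(S+1)$, there are now boundedly many candidates for the list of roots, each of total area $O(S+1)$.

For each candidate, apply Proposition 2.8 and stack the bins. Put each piece inside its type, if that type has been packed. Pack all other pieces, including those set aside, on top by Proposition 2.1(ii). Output the lowest packing found.

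For the right candidate, the bins have total height $(1+O(\varepsilon))\mathrm{OPT}$. By (10), the pieces placed on top have area $O(\varepsilon\,\mathrm{OPT})+Ck$. Together with (7), this gives the height in Theorem 2. All numbers computed are rationals of polynomial length, so the time is polynomial.

In Theorem 1 the number $k$ is a constant. We may take $c$ so large that $N(j)\le cj^c$, and the second term of (10) disappears. The pieces on top then have area $O(\varepsilon\,\mathrm{OPT})$, and the total height is at most
$$(1+O(\varepsilon))\,\mathrm{OPT}+1 .$$
The types of the pieces are computed in linear time, and the size of the catalogue is polynomial in $\log n$. Also $(A+S(\hat L))/a_0=O(n/\varepsilon)$. The total time is therefore at most $Cn$. □

**Theorem 3.** Apply Proposition 2.3 with $\omega=1$, $H=1/\varepsilon$ and $\gamma=\varepsilon$. Every list is $\delta$-full for some $\delta>0$, and we use only the bound $Cj^C2^j$ in (i). Add as a container type the rectangle $B^*$ of width $1+16\varepsilon$ and height $(1+16\varepsilon)H$. Let every type be its own family. The catalogue has size polynomial in $n$.

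Cut an optimal packing by horizontal lines spaced $H$ apart, with an offset for which the pieces that are cut have area at most $\varepsilon S$. This gives $m\le\mathrm{OPT}/H+2$ rectangles. Apply Proposition 2.3(ii) to each non-empty one and replace the root by $B^*$. We obtain a plan with $m$ roots $B^*$, some possibly empty, and deficit $O(\varepsilon\,\mathrm{OPT}+1)$.

The algorithm tries every $m\le n+2$, applies Proposition 2.8, and packs the remaining pieces on top by Proposition 2.1(i). Since $2^{j^+}\le Cj^22^j$, each term of the sum in (10) is at most $Cj^C$. The ranks are at most $\log n+C$. For the right $m$, the height is therefore at most $(1+O(\varepsilon))\mathrm{OPT}+C(\log2n)^C$. The width is $1+16\varepsilon$. □

## 3. Summary and conclusions

For any fixed finite set of convex shapes, scaled arbitrarily along the two axes, height $(1+\varepsilon)\mathrm{OPT}+h$ can be achieved in linear time without widening the strip. For unrestricted shapes our guarantees are weaker, and the following questions remain.

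- Can the dependence on $W$ in Theorem 2 be removed? It enters only through (7). Nearly vertical sides with slopes of different orders of magnitude cannot be rounded to a common shape by a small thickening.

- Can the additive term in Theorem 3 be made independent of $n$? Thin pieces of all slopes give about $2^j$ types of area about $2^{-j}$, and the sum in (10) no longer converges. We also do not know whether the widening of the strip is necessary in that theorem.

- Our constants grow very quickly with $1/\varepsilon$, as do the degrees of the polynomials in Theorems 2 and 3. Is there a scheme with time and additive term polynomial in $1/\varepsilon$, like that of [12], for right triangles or for ellipses?

## References

[1] H. Alt, M. de Berg, C. Knauer, Approximating minimum-area rectangular and convex containers for packing convex polygons, J. Comput. Geom. 8 (1) (2017) 1–10.

[2] N. Bansal, J.R. Correa, C. Kenyon, M. Sviridenko, Bin packing in multiple dimensions: inapproximability results and approximation schemes, Math. Oper. Res. 31 (1) (2006) 31–49.

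[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (1973) 448–461.

[4] V.G. Chagas, E. Dell'Arriva, F.K. Miyazawa, A framework for efficient approximation schemes on geometric packing problems of $d$-dimensional fat objects, arXiv:2405.00246, 2024.

[5] E.G. Coffman, M.R. Garey, D.S. Johnson, R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. Comput. 9 (4) (1980) 808–826.

[6] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (4) (1981) 349–355.

[7] W. Fernandez de la Vega, V. Zissimopoulos, An approximation scheme for strip packing of rectangles with bounded dimensions, Discrete Appl. Math. 82 (1998) 93–101.

[8] L.J. Guibas, F.F. Yao, On translating a set of rectangles, 12th ACM Symp. on Theory of Computing, 1980, pp. 154–160.

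[9] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1) (1985) 130–136.

[10] K. Jansen, M. Rau, Linear time algorithms for multiple cluster scheduling and multiple strip packing, arXiv:1902.03428, 2019.

[11] K. Jansen, R. Solis-Oba, Rectangle packing with one-dimensional resource augmentation, Discrete Optim. 6 (3) (2009) 310–323.

[12] C. Kenyon, E. Rémila, A near-optimal solution to a two-dimensional cutting stock problem, Math. Oper. Res. 25 (4) (2000) 645–656.

[13] A. Kurpisz, S. Suter, Improved approximations for translational packing of convex polygons, 31st European Symp. on Algorithms, 2023, article 76; arXiv:2308.08523.

[14] F.K. Miyazawa, L.L.C. Pedrosa, R.C.S. Schouery, M. Sviridenko, Y. Wakabayashi, Polynomial-time approximation schemes for circle and other packing problems, Algorithmica 76 (2016) 536–568.

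[15] L. de Oliveira Silva, E. Dell'Arriva, F.K. Miyazawa, Geometric bin packing beyond convexity: approximation schemes without augmentation, arXiv:2611.04829, 2026.
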